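# Score-Matching Imitation Learning Without Reversing the Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Chen, Swamy, Brantley and Sun (2025) give first- and second-order performance bounds for their imitation learning algorithm `SMILING`. Their proof uses reverse-time stochastic differential equations, Girsanov's theorem, and conversions among three divergences. We give a short, self-contained proof that follows one divergence, the triangular discrimination, along the forward diffusion. Its main tools are one integration by parts and the Cauchy–Schwarz inequality. It has explicit constants and does not use Lipschitz continuity of the scores.

The statement needs one correction. Its second-order bound is printed with the variance of the return, and we show by example that this version is false. We prove the second-order bound with the variance that the original argument supports, that of the cost under the state distribution. We prove the first-order bound as printed.

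## 1 Introduction

In imitation learning (IL) from observation, a learner sees states visited by an expert and tries to match the expert's performance under an unknown cost. `SMILING` (Wu et al., 2025) fits a diffusion score model $g^e$ to the expert's states, then searches for a policy whose own score is close to $g^e$. Its guarantee comes from a comparison principle: two distributions are close if a single vector field approximates both of their scores.

The difficulty is that the two approximation errors are measured under different distributions, so the triangle inequality does not apply to them. Wu et al. handle this by running a reverse diffusion driven by $g^e$. This produces a third distribution, which they compare with the expert and the learner through Girsanov's theorem. Yet the algorithm never runs a reverse diffusion, which suggests a question:

> ***Can the learner and the expert be compared directly, using only the forward process?***

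They can. Along the forward process, an $f$-divergence between densities $p$ and $q$ decreases at a rate given by a weighted integral of $\|\nabla\log p-\nabla\log q\|^2$. The weight is $p$ for the KL divergence and a multiple of $\sqrt{pq}$ for the squared Hellinger distance. **For the triangular discrimination, the weight is at most $2pq/(p+q)$, so it is controlled by both densities at once.** We can therefore insert $g^e$ between the two scores and charge each error to its own distribution. The same divergence then bounds the performance gap by a one-line identity.

This removes from the analysis time reversal, Girsanov's theorem, the third distribution, the KL convergence theorem for the forward process, data processing, and all conversions between divergences. The no-regret step was already elementary, and we keep it. Appendix A contains the whole proof and relies only on calculus and basic measure theory.

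## 2 Related Works

**Instance-Dependent Bounds.** The algorithm, the assumptions and the theorem are due to Wu et al. (2025), whose proof is the only earlier one we know. Our Lemma 3 condenses their version of the classical no-regret versus best-response argument (Freund & Schapire, 1999) and uses the denoising identity of Vincent (2011). Foster & Krishnamurthy (2021) used the triangular discrimination to obtain first-order bounds, and Wang et al. (2024) used it to obtain second-order bounds. Our Lemma 1 is Lemma 4.3 of Wang et al., with a direct proof and smaller constants.

**De Bruijn Identities.** The derivative of the KL divergence under Gaussian smoothing is a relative Fisher information (Lyu, 2009; Verdú, 2010). Guo (2009) and Valero-Toranzo et al. (2018) extend this to $f$-divergences under regularity conditions. Equation (3) below is a pointwise instance of that known calculation. The weight $pq/(p+q)$ appears in the Jensen–Fisher divergence of Sánchez-Moreno et al. (2012), and Lee & Ma (2026) compare divergences between Gaussian mixtures by comparing such weights. Our contribution is to use this calculation to compare two distributions through a common score model. The boundary terms in these identities can be delicate (Klartag & Ordentlich, 2024). Here they are easy to handle, because the integrand is at most $p+q$.

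**Two Notions of Variance.** Bisi et al. (2020) show, in the discounted setting, that the rescaled variance of the per-step reward dominates the variance of the return. This distinction underlies our correction. Return-variance guarantees for other IL algorithms (Foster et al., 2024; Li et al., 2025) are not affected by our example.

## 3 Preliminaries

### 3.1 Markov Decision Processes

States lie in $\mathbb R^d$, the horizon is $H$, and the unknown cost $c^\star(s)$ lies in $[0,1]$. The proof of Wu et al. uses this normalization as well. For a policy $\pi$, let $d^\pi$ be the law of $s_h$ with $h$ uniform on $\{1,\dots,H\}$. Define

$$
V^\pi=H\,\mathbb E_{d^\pi}c^\star,\qquad
\mathrm{Var}^\pi_{\rm occ}=\mathrm{Var}_{s\sim d^\pi}\big(Hc^\star(s)\big),\qquad
\mathrm{Var}^\pi_{\rm ret}=\mathrm{Var}\Big(\sum_{h=1}^Hc^\star(s_h)\Big).
$$

Policies include mixtures, which draw one component at the start of an episode and follow it throughout.

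### 3.2 Imitation Learning

The learner receives states visited by an expert $\pi^e$ and may interact with the environment without observing costs. We compare state distributions by their *triangular discrimination*

$$
D_\triangle(P,Q)=\int\rho^2\,\mathrm d(P+Q),\qquad
\rho=\frac{\mathrm d(P-Q)}{\mathrm d(P+Q)}\in[-1,1].
$$

For densities $p,q$ this equals $\int(p-q)^2/(p+q)$, which is at most $\|p-q\|_{L^1}$.

### 3.3 Diffusion Models

Let $\sigma_t^2=1-e^{-2t}$, and let $\kappa_t(\cdot\mid s)$ be the density of $\mathcal N(e^{-t}s,\sigma_t^2I)$. The forward Ornstein–Uhlenbeck process takes a distribution $P$ to the density $P_t(x)=\int\kappa_t(x\mid s)\,\mathrm dP(s)$. This is the law of $e^{-t}s+\sigma_tZ$, with $s\sim P$ and $Z$ an independent standard Gaussian. Hence $P_t\to P$ weakly as $t\downarrow0$.

For $t>0$ the density is positive and smooth in $(t,x)$, and differentiating the Gaussian kernel gives

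$$
\partial_tP_t=AP_t,\qquad Af:=\Delta f+\nabla\cdot(xf).
$$

Fix a diffusion time $T>0$. The score error of a measurable vector field $g$ on $P$ is

$$
\mathcal E(P,g)=\frac1T\int_0^T\!\!\int P_t(x)\,\|g(x,t)-\nabla\log P_t(x)\|^2\,\mathrm dx\,\mathrm dt .
$$

We write $g^\pi(x,t)=\nabla\log(d^\pi)_t(x)$ for the score of a policy. The notation $\widetilde O$ suppresses constants and logarithmic factors.

## 4 Algorithm

We recall `SMILING`, which uses a score class $\mathcal G$ and a policy class $\Pi$. Given a state $s$, draw $t$ uniformly from $[0,T]$ and $x\sim\kappa_t(\cdot\mid s)$. The regression target is $\xi=\nabla_x\log\kappa_t(x\mid s)$. Given an expert model $g^e$, put

$$
c_g(s)=\mathbb E_{t,x}\big[\|g^e(x,t)-\xi\|^2-\|g(x,t)-\xi\|^2\big],\qquad
\mathcal L(\pi,g)=\mathbb E_{s\sim d^\pi}c_g(s).
$$

**Algorithm 1** (`SMILING`, Wu et al., 2025).

1. Fit $g^e\in\mathcal G$ to $\xi$ by least squares on the expert's states.
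2. For $k=1,\dots,K$:
   - Fit $g^{(k)}\in\mathcal G$ in the same way on the states of $\pi^{(1)},\dots,\pi^{(k-1)}$. Equivalently, maximize $\sum_{i<k}\mathcal L(\pi^{(i)},g)$.
   - Obtain $\pi^{(k)}$ by reinforcement learning (RL) with cost $c_{g^{(k)}}$.
3. Output the uniform mixture $\bar\pi=\pi^{(1:K)}$.

The expectations over $(s,t,x)$ that define $\mathcal L$ are taken to exist, as is implicit in the original formulation. Squared losses are always compared by subtracting inside the expectation, since their common term $\|\xi\|^2$ is not integrable near $t=0$.

## 5 Theoretical Results

Write $\ell(\pi)=\mathcal E(d^\pi,g^e)$ and $\epsilon_{\rm mis}=\inf_{\pi\in\Pi}\ell(\pi)$. The following assumptions are those of Wu et al.

**Assumption 1.** The class $\mathcal G$ contains $g^\pi$ for every policy $\pi$, and:

- **(a)** $\ell(\pi^e)\le\epsilon_{\rm score}^2$.
- **(b)** $\sum_{k=1}^K\mathcal L(\pi^{(k)},g)\le\sum_{k=1}^K\mathcal L(\pi^{(k)},g^{(k)})+\mathrm{Regret}(K)$ for all $g\in\mathcal G$, where $\mathrm{Regret}(K)\ge 0$ is sublinear in $K$.
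- **(c)** $\mathcal L(\pi^{(k)},g^{(k)})\le\mathcal L(\pi,g^{(k)})+\epsilon_{\rm RL}$ for all $k$ and all $\pi\in\Pi$, where $\epsilon_{\rm RL}>0$.

Item (b) is their regret condition with each side subtracted from the squared loss of $g^e$.

**Assumption 2.** Every policy satisfies $\mathbb E_{s\sim d^\pi}\|s\|^2\le m$.

Wu et al. also assume that the scores are Lipschitz, which we do not use. Their total error is

$$
\epsilon=\epsilon_{\rm score}^2+\epsilon_{\rm RL}+\frac{\mathrm{Regret}(K)}K+\epsilon_{\rm mis}\mathbf 1\{\pi^e\notin\Pi\}.
$$

**Theorem 1.** *Let $T>0$ and set $\eta=4T\epsilon+2\sqrt{m/(e^{2T}-1)}$. Under Assumptions 1 and 2,*

$$
\begin{aligned}
\text{(Second-order)}\qquad |V^{\bar\pi}-V^{\pi^e}|&\le2\sqrt{\min\big(\mathrm{Var}^{\pi^e}_{\rm occ},\mathrm{Var}^{\bar\pi}_{\rm occ}\big)\,\eta}+\eta H,\\
\text{(First-order)}\qquad |V^{\bar\pi}-V^{\pi^e}|&\le2\sqrt{\min\big(V^{\pi^e},V^{\bar\pi}\big)\,\eta H}+\eta H.
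\end{aligned}
$$

*If $T\ge\frac12\log(1+m/\epsilon^2)$, then $\eta\le(4T+2)\epsilon$. Thus $\eta=\widetilde O(\epsilon)$ for any such $T$ of logarithmic size.*

The proof is in Appendix A. Wu et al. take $T=\log((m+d)/\epsilon_0)$, where $\epsilon_0$ is $\epsilon$ without its regret term. For $\epsilon\le1$ this gives $e^{2T}\ge(m+1)^2/\epsilon^2\ge1+m/\epsilon^2$, so their choice is covered. For $\epsilon>1$ their bounds are trivial, since the gap is at most $H$.

**Which variance belongs in the bound.** The printed theorem has $\mathrm{Var}_{\rm ret}$ where Theorem 1 has $\mathrm{Var}_{\rm occ}$. Its proof (Wu et al., 2025, Appendix C.3) applies a mean-difference inequality to the law of $c^\star(s)$ under $d^\pi$. That step yields $\mathrm{Var}_{\rm occ}$, which is then identified with $\mathrm{Var}_{\rm ret}$. However, with $G=\sum_hc^\star(s_h)$, the law of total variance gives

$$
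\mathrm{Var}^\pi_{\rm occ}=\mathrm{Var}^\pi_{\rm ret}+H\,\mathbb E\sum_{h=1}^H\big(c^\star(s_h)-G/H\big)^2 .
$$

The two agree only when the cost is constant along almost every trajectory. The next result, proved in Appendix B, shows that no other argument can recover the printed version.

**Proposition 2.** *For every odd $H\ge3$ there is an MDP on $\mathbb R$ with the following property. For all $T$ and $K$, some run of Algorithm 1 satisfies Assumptions 1 and 2 with $m=1$, uniformly Lipschitz scores and $\epsilon=\Theta(H^{-2})$, while*

$$
\mathrm{Var}^{\pi^e}_{\rm ret}=\mathrm{Var}^{\bar\pi}_{\rm ret}=0,\qquad V^{\bar\pi}-V^{\pi^e}=1 .
$$

*This can be arranged with either $\pi^e\in\Pi$ or $\pi^e\notin\Pi$.*

With $T$ of order $\log H$, the printed second-order bound would force this gap to be $\widetilde O(1/H)$.

**Recovering the return variance.** The return variance does appear if the algorithm diffuses whole trajectories. Replace $d^\pi$, in both the algorithm and the assumptions, by the law of $(s_1,\dots,s_H)\in\mathbb R^{dH}$. Appendix A then applies unchanged to the cost $G/H$ and proves Theorem 1 with $\mathrm{Var}_{\rm ret}$. This variant requires trajectory demonstrations.

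## 6 Conclusion

The guarantees of `SMILING` follow from the forward diffusion alone. The triangular discrimination decreases at a rate controlled by the two available score errors, and it directly bounds differences in expected cost. The resulting variance is that of the cost under whichever distribution the algorithm matches.

## A Proof of Theorem 1

### A.1 Supporting Lemmas

**Lemma 1.** *For distributions $P,Q$ and a measurable function $c$ with values in $[0,1]$,*

$$
|\mathbb E_Pc-\mathbb E_Qc|\le2\sqrt{\mathrm{Var}_Q(c)\,D_\triangle(P,Q)}+D_\triangle(P,Q).
$$

*Proof.* As signed measures,

$$
P-Q=\rho\,(P+Q)=2\rho\,Q+\rho\,(P-Q)=2\rho\,Q+\rho^2(P+Q).
$$

Integrate $f=c-\mathbb E_Qc$ against both ends. The first term on the right is bounded by Cauchy–Schwarz and $\mathbb E_Q\rho^2\le D_\triangle(P,Q)$. The second is bounded using $|f|\le1$. ∎

The next lemma replaces the reverse-diffusion argument.

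**Lemma 2.** *If $P$ and $Q$ have second moments at most $m$, then every measurable vector field $g$ satisfies*

$$
D_\triangle(P,Q)\le2T\big(\mathcal E(P,g)+\mathcal E(Q,g)\big)+2\sqrt{m/(e^{2T}-1)}. \tag{1}
$$

*Proof.* For $t>0$ write

$$
p=P_t,\quad q=Q_t,\quad u=p+q,\quad v=p-q,\quad r=v/u,\quad w=v^2/u .
$$

Then $0\le w\le u$ and $\int w\,\mathrm dx=D_\triangle(P_t,Q_t)$.

*Differentiate.* For any first-order partial derivative $\partial$ in $t$ or $x$,

$$
w=2rv-r^2u,\qquad
\partial w=2r\,\partial v-r^2\partial u,\qquad
\Delta w=2r\Delta v-r^2\Delta u+2u\|\nabla r\|^2. \tag{2}
$$

The third identity follows from the second and $\nabla v-r\nabla u=u\nabla r$. Since $\partial_tu=Au$ and $\partial_tv=Av$, (2) gives

$$
Aw-\partial_tw=2u\|\nabla r\|^2=\frac{8p^2q^2}{u^3}\,\|\nabla\log p-\nabla\log q\|^2, \tag{3}
$$

where we used $\nabla r=2(q\nabla p-p\nabla q)/u^2$. By the triangle and Cauchy–Schwarz inequalities,

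$$
\|\nabla\log p-\nabla\log q\|^2\le\Big(\frac1p+\frac1q\Big)\Big(p\|g-\nabla\log p\|^2+q\|g-\nabla\log q\|^2\Big).
$$

As $1/p+1/q=u/(pq)$ and $4pq\le u^2$, we obtain

$$
Aw-\partial_tw\le2p\|g-\nabla\log p\|^2+2q\|g-\nabla\log q\|^2. \tag{4}
$$

*Integrate.* Let $\chi_R(x)=\chi(x/R)$, where $\chi:\mathbb R^d\to[0,1]$ is smooth, compactly supported and equal to $1$ near the origin. Multiply (4) by $\chi_R$ and integrate over $[\tau,T]\times\mathbb R^d$, where $0<\tau<T$. Integration by parts turns the term containing $Aw$ into

$$
\int_\tau^T\!\!\int w\,(\Delta\chi_R-x\cdot\nabla\chi_R)\,\mathrm dx\,\mathrm dt .
$$

The factor in parentheses is bounded uniformly for $R\ge1$ and tends to zero pointwise as $R\to\infty$. Since $0\le w\le p+q$, dominated convergence gives

$$
D_\triangle(P_\tau,Q_\tau)\le D_\triangle(P_T,Q_T)+2T\big(\mathcal E(P,g)+\mathcal E(Q,g)\big). \tag{5}
$$

*The endpoint $T$.* The derivative of the $\mathcal N(0,\sigma_T^2I)$ density in a unit direction has $L^1$ norm $\mathbb E|Z_1|/\sigma_T\le1/\sigma_T$. Hence $\|\kappa_T(\cdot\mid s)-\kappa_T(\cdot\mid s')\|_{L^1}\le e^{-T}\|s-s'\|/\sigma_T$. Averaging over $s\sim P$ and $s'\sim Q$ gives

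$$
D_\triangle(P_T,Q_T)\le\|P_T-Q_T\|_{L^1}\le2\sqrt{m/(e^{2T}-1)}.
$$

*The endpoint $0$.* For bounded continuous $f$ we have $w\ge2fv-f^2u$. Weak convergence therefore gives

$$
\liminf_{\tau\downarrow0}D_\triangle(P_\tau,Q_\tau)\ge\int(2f\rho-f^2)\,\mathrm d(P+Q)=D_\triangle(P,Q)-\|f-\rho\|^2_{L^2(P+Q)} .
$$

Such $f$ are dense in $L^2(P+Q)$, so letting $\tau\downarrow0$ in (5) proves (1). ∎

### A.2 Statistical Results

**Lemma 3.** *Under Assumption 1, $\ \ell(\bar\pi)+\ell(\pi^e)\le2\epsilon$.*

*Proof.* When $s\sim d^\pi$, Bayes' rule gives

$$
\mathbb E[\xi\mid t,x]=\frac{\int\nabla_x\kappa_t(x\mid s)\,d^\pi(\mathrm ds)}{\int\kappa_t(x\mid s)\,d^\pi(\mathrm ds)}=g^\pi(x,t).
$$

The integrand defining $\mathcal L$ is affine in $\xi$, so

$$
\mathcal L(\pi,g)=\mathbb E\big[\|g^e-g^\pi\|^2-\|g-g^\pi\|^2\big]\le\ell(\pi),\quad\text{with equality at }g=g^\pi. \tag{6}
$$

Fix $\pi\in\Pi$. Using $d^{\bar\pi}=\frac1K\sum_kd^{\pi^{(k)}}$, then (b), then (c) and (6), we get

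$$
\ell(\bar\pi)=\frac1K\sum_k\mathcal L(\pi^{(k)},g^{\bar\pi})
\le\frac1K\sum_k\mathcal L(\pi^{(k)},g^{(k)})+\frac{\mathrm{Regret}(K)}K
\le\ell(\pi)+\epsilon_{\rm RL}+\frac{\mathrm{Regret}(K)}K .
$$

Take $\pi=\pi^e$ if $\pi^e\in\Pi$, and take the infimum over $\Pi$ otherwise. In both cases $\ell(\bar\pi)\le\epsilon$. Also $\ell(\pi^e)\le\epsilon$ by (a). ∎

### A.3 Main Proof

Let $P=d^{\bar\pi}$ and $Q=d^{\pi^e}$. Lemma 2 with $g=g^e$, together with Lemma 3, gives $D_\triangle(P,Q)\le\eta$. Apply Lemma 1 to $c^\star$, with $P$ and $Q$ in either order, and multiply by $H$. This is the second-order bound.

The first-order bound follows because $\mathrm{Var}^\pi_{\rm occ}\le H^2\,\mathbb E_{d^\pi}(c^\star)^2\le HV^\pi$. Finally, if $e^{2T}\ge1+m/\epsilon^2$, the second term of $\eta$ is at most $2\epsilon$. ∎

## B Proof of Proposition 2

This appendix is not needed for Theorem 1. In the example, a single decision changes the return by one but changes the score by only $O(1/H)$.

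**The MDP.** Let $n=H-1$, which is even, and let $\gamma$ be the standard Gaussian density. Split $\mathbb R$ into consecutive intervals $I_1,\dots,I_n$, each of Gaussian mass $1/n$. Independently of $H$, fix smooth functions $b_0,b_1\ge0$ with $\int b_a\gamma=1$, compactly supported in $(-1,0)$ and $(0,1)$ respectively. Let $B$ bound their first and second derivatives in absolute value.

The actions are $0$ and $1$, and the cost is $c^\star(s)=\mathbf 1\{s>0\}$. The dynamics are as follows.

- The initial state has law $\gamma$ conditioned on $I_1$.
- From $I_h$ with $h<n$, either action leads to $\gamma$ conditioned on $I_{h+1}$.
- From $I_n$, action $a$ leads to the density $b_a\gamma$. This produces the last state, $s_H$.

Let $\pi_a$ always play $a$. Its return is $n/2+a$ almost surely. Take $\pi^e=\pi_0$.

**The scores.** If a policy plays action $1$ at step $n$ with probability $\theta$, then

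$$
d^\pi=\gamma\,(n+b_\theta)/H,\qquad b_\theta=(1-\theta)b_0+\theta b_1 .
$$

Its second moment is at most $1$. The symmetry $\gamma(s)\kappa_t(x\mid s)=\gamma(x)\kappa_t(s\mid x)$ gives

$$
(d^\pi)_t=\gamma\,(n+b_{\theta,t})/H,\qquad b_{\theta,t}(x)=\mathbb E\,b_\theta(e^{-t}x+\sigma_tZ)\ge0 .
$$

Therefore

$$
g^\pi(x,t)=-x+\frac{b_{\theta,t}'(x)}{n+b_{\theta,t}(x)} .
$$

The first two derivatives of $b_{\theta,t}$ are bounded by $B$. Every score is thus $(1+B+B^2)$-Lipschitz in $x$ and lies within $B/n$ of $-x$.

Let $\mathcal G$ be the set of these scores and put $\delta=4B^2/n^2$. Any two members of $\mathcal G$ have squared difference at most $\delta$ everywhere. Whichever $g^e\in\mathcal G$ is fitted, (6) shows that

$$
\ell(\pi)\le\delta,\qquad|\mathcal L(\pi,g)|\le\delta\qquad\text{for all policies }\pi\text{ and all }g\in\mathcal G .
$$

**The run.** Take $\Pi=\{\pi_1\}$ or $\Pi=\{\pi_0,\pi_1\}$, and let the RL step always return $\pi_1$. For the first choice of $\Pi$, this step is exact. For both choices, (a) holds with $\epsilon^2_{\rm score}=\delta$, (c) holds with $\epsilon_{\rm RL}=2\delta$, and $\epsilon_{\rm mis}\le\delta$.

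For $k\ge2$, the regression step maximizes $\mathcal L(\pi_1,\cdot)$, so only the first round incurs regret. By (6), item (b) holds with $\mathrm{Regret}(K)=\delta$.

Hence $3\delta\le\epsilon\le5\delta$, so $\epsilon=\Theta(H^{-2})$. The output is $\bar\pi=\pi_1$. Its return and the expert's are both deterministic, and they differ by $1$. ∎
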